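\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{note}{Note}

\DeclareMathOperator{\bbE}{\mathbb E}
\DeclareMathOperator{\bbP}{\mathbb P}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bbR}{\mathbb R}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hY}{\widehat Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bU}{\boldsymbol U}

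\title{Tight Error Floors for Networked Information Aggregation\\ with Mismatched Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked information aggregation \citep{krr}, each learner on a path fits a linear predictor to its own features and to the prediction of its parent. If every $M$ consecutive learners see all the features, the worst case excess squared error at depth $D$ is $\Theta(\min\{1,M^2/D\})$ \citep{rates}. \citet{pal} showed that on a gaussian instance, a change of loss only rescales the predictors. We determine how far this invariance extends, and what its failure costs when the learners do not share one loss. If each loss is within relative distance $\eps$ of the squared loss, and the label noise has norm at most $\nu$, we prove that the worst case error is
\[
\Theta\bigl(\min\{1,\;M^2/D+M^2\eps^2+M\eps\nu\}\bigr).
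\]
A mismatch of order $1/M$ can thus keep the error constant at every depth. This happens on a four-point distribution without noise, where all the losses have the same perfect predictor, and it can happen after the path has come arbitrarily close to that predictor.

We also prove that a noiseless distribution tolerates mismatched losses, for every choice of linear features, exactly when it is spherically symmetric given the label. Any two non-proportional losses can stall a path. Finally, the $\Omega(1/\sqrt p)$ bound of \citet{pal} for $p$ passes with a general loss extends to all i.i.d.\ members of his instance family, but is false on the family as a whole.
\end{abstract}

\tableofcontents

\section{Problem Setup}\label{sec:setup}
We use the model of \citet{krr} on a path, with one change: the learners may minimize different losses. The features $X_1,\ldots,X_d$ and the label $Y$ are square integrable random variables, and we write $\ip fg=\bbE fg$ and $\|f\|^2=\bbE f^2$. Learner $t=1,2,\ldots$ has a set $\mathcal X_t$ of features and a loss $\ell_t$. With $\hY_0=0$, it outputs
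\[
\hY_t=\arg\min_{f\in V_t}\bbE\ell_t(f,Y),\qquad V_t=\Span\bigl(\mathcal X_t\cup\{\hY_{t-1}\}\bigr).
\]
The path is \emph{$M$-covered} if any $M$ consecutive learners together see all $d$ features.

Let $Y^\star$ be the orthogonal projection of $Y$ onto the span of the features. The error of learner $t$ is
\[
\Err_t=\bbE(\hY_t-Y)^2-\bbE(Y^\star-Y)^2=\|\hY_t-Y^\star\|^2 .
\]
An instance is \emph{$(A,\nu)$-bounded} if $\|Y^\star\|\le1$, $\|Y-Y^\star\|\le\nu$, and $Y^\star=\sum_jw_jX_j$ with $\sum_j|w_j|\,\|X_j\|\le A$. It is \emph{noiseless} if $Y^\star=Y$.

Throughout, a \emph{loss} is a function $\ell(u,y)=2\int_y^u\psi(v,y)\,dv$, where $\psi$ is continuous, is strictly increasing in its first argument, and satisfies $\psi(y,y)=0$ and $|\psi(u,y)|\le C(1+|u|+|y|)$ for some $C$. The squared loss has $\psi=u-y$. The logistic loss studied by \citet{binary} and \citet{pal} has $\psi=\sigma(u)-\sigma(y)$, where $\sigma(u)=1/(1+e^{-u})$, up to a normalization that does not affect any learner. Strict monotonicity excludes the Huber loss, but not its usual smoothed versions. On a noiseless instance, every loss is minimized by the same linear predictor $Y$.

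We call a loss \emph{$\eps$-quadratic} if
\[
|\psi(u,y)-(u-y)|\le\eps|u-y|\qquad\text{for all }u,y.
\]
Our main example is least squares with class weights. Let $\theta(y)=\max\{-1,\min\{1,2y\}\}$, which is the sign of $y$ whenever $|y|\ge\frac12$. For $|s|\le\frac12$, the following loss is $|s|$-quadratic:
\[
q_s(u,y)=(1+s\theta(y))(u-y)^2 .
\]

\begin{note}\label{note:basic}
On a finite dimensional space $V$ of square integrable variables, $f\mapsto\bbE\ell(f,Y)$ is finite, differentiable, strictly convex and coercive. Its minimizer is therefore unique, and is characterized by $\psi(f,Y)\perp V$. We also use a standard fact: if convex functions on $\bbR$ converge pointwise to a function with a unique minimizer, then their minimizers converge to it.
\end{note}

\section{Main Results}\label{sec:results}
\paragraph{Worst Case Instance Family.} Fix $\eps,\nu\in[0,\frac12]$. We use three uniform signs $S,U_1,U_2$, with one of two joint laws.
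\begin{itemize}[leftmargin=*]
\item In the \emph{noiseless instance}, $U_1$ and $U_2$ are independent and $Y=S=U_1U_2$.
\item In the \emph{noisy instance}, $S,U_1,U_2$ are independent and $Y=S(1-\nu U_2)$.
\end{itemize}
In both cases $S,U_1,U_2$ are orthonormal and $\theta(Y)=S$. Given an integer $m\ge1$ and reals $b_0\ge4$ and $\delta>0$, put $h=1/m$ and define the features
\[
F_j=jhS+U_2\quad(0\le j\le m),\qquad F_*=U_2+\delta(b_0S+U_1).
\]
Each learner sees one feature. The path repeats the following pass of $2m+1$ learners, whose losses are written below them:
\[
\underbrace{F_*}_{q_{\eps}},\quad
\underbrace{F_0,F_1,\ldots,F_{m-1}}_{q_{-\eps}},\quad
\underbrace{F_m,F_{m-1},\ldots,F_1}_{q_{\eps}}.
\]
The path is $(2m+1)$-covered. Since $Y^\star=S=F_m-F_0$, both instances are $(3,\nu)$-bounded.

\subsection{Nearly Quadratic Losses}
\begin{theorem}[Optimal rate]\label{thm:rate}
Let $M\ge3$, $D\ge1$ and $\eps,\nu\in[0,\frac12]$. The supremum of $\Err_D$ over all $(3,\nu)$-bounded instances and all $M$-covered paths with $\eps$-quadratic losses is, up to absolute constant factors,
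\[
\min\Bigl\{1,\;\frac{M^2}{D}+M^2\eps^2+M\eps\nu\Bigr\}.
\]
\end{theorem}

For $\eps=0$, \citet{krr} proved an upper bound of $O(M/\sqrt D)$ and a lower bound of $\Omega(M/D)$ for $D<M^2$. \citet{pal} raised the lower bound to $\Omega(\sqrt{M/D})$ in that range, and \citet{rates} determined the rate $\min\{1,M^2/D\}$. The two terms that do not decay with depth are new. For comparison, a single learner that sees every feature and uses an $\eps$-quadratic loss has error at most $\frac43\eps^2\nu^2$, by \eqref{eq:onestep} below. Explicit constants appear in Theorems~\ref{thm:lower} and~\ref{thm:upper}.

With a common squared or logistic loss, the error on a fixed distribution decays geometrically \citep{rates}. With two losses, depth can instead destroy a predictor that is already almost perfect.

\begin{theorem}[The error can grow]\label{thm:grow}
Let $m\ge1$, $0<\eps\le1/(32m)$ and $\eta>0$. For suitable $b_0$ and $\delta$, the noiseless instance satisfies
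\[
\Err_2\le\eta\qquad\text{and}\qquad\liminf_{t\to\infty}\Err_t\ge\frac{m^2\eps^2}{10}.
\]
\end{theorem}

Neither loss is at fault alone. Each of $q_\eps$ and $q_{-\eps}$ is the squared loss under a reweighted distribution, so the error on this instance tends to zero if all learners use the same one.

\subsection{General Convex Losses}
\citet[Lemma~5.1]{pal} adapted an argument of \citet{liduan} to show that, on his gaussian instance, a regular convex loss produces positive multiples of the least squares predictors. \citet{rates} proved this for the logistic loss on noiseless gaussian instances. Both arguments treat one learner at a time, so mismatched losses do no harm there. The next theorem identifies all the noiseless distributions with this property.

\begin{theorem}[Distributions that tolerate mismatch]\label{thm:sphere}
Let $Y,U_1,\ldots,U_n$ be orthonormal with $n\ge2$, let $H$ be their span, and let $\bU=(U_1,\ldots,U_n)$. The following are equivalent.
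\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $(Y,O\bU)$ has the same law as $(Y,\bU)$ for every orthogonal matrix $O$.
\item For every loss and every subspace $V\subseteq H$, the minimizer over $V$ is a positive multiple of the least squares minimizer over $V$.
\item For every $M$, we have $\Err_t\to0$ on every noiseless $M$-covered path that has its features in $H$ and uses finitely many different losses.
\end{enumerate}
If (a) fails, then for every $\eps>0$, (c) fails on a $3$-covered path with three features that uses only the squared loss and one $\eps$-quadratic loss.
\end{theorem}

We may instead fix the losses and vary the distribution.

\begin{theorem}[No two losses are compatible]\label{thm:pair}
Suppose that the losses $\ell_1$ and $\ell_2$ are not proportional. There is a noiseless instance with three features, and a $3$-covered path using only $\ell_1$ and $\ell_2$, such that $\inf_t\Err_t>0$.
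\end{theorem}

\subsection{The Telescoping Family}
The family of \citet{pal} generalizes an instance of \citet{krr}. A member is given by centered orthonormal variables $Z_1,\ldots,Z_k$. The label is $Y=Z_k$, and in each pass the learner at position $i$ sees $X_i=Z_i-Z_{i-1}$, with $Z_0=0$. Pal proves $\Err_{pk}\ge1/(36\sqrt p)$ for $1\le p\le k-1$. His proof covers every member under the squared loss, and the gaussian member under other regular losses. For the remaining members we obtain the following.

\begin{theorem}[Non-gaussian members]\label{thm:telescope}
Let $k\ge3$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the $Z_i$ are i.i.d., then $\Err_{pk}\ge1/(6\sqrt p)$ for $1\le p\le k-1$, whatever loss each learner uses.
\item Suppose that all learners use one loss for which $y\mapsto\psi(0,y)$ is not linear, such as the logistic loss. Let $G_1,\ldots,G_k$ be independent standard gaussians and let $\eta>0$. There is a member with $\max_i\|Z_i-G_i\|\le\eta$ on which $\Err_k=0$.
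\item Suppose that the learners at position $k-1$ use the logistic loss and all others use the squared loss. There is a member on which $\Err_t\ge\frac12$ for every $t$.
\end{enumerate}
\end{theorem}

\section{Overall proof technique}\label{sec:outline}
Switching between stable systems can create instability, as is well known in control theory \citep{liberzon}. We need to produce this effect with exact risk minimizers, under coverage and a bounded benchmark, and to find its largest possible size.
\begin{enumerate}[leftmargin=*]
\item As in the construction of \citet{rates}, our features span three dimensions and change slowly along the path. Each learner after the first then optimizes over a plane. We track this plane instead of the predictor. It has two coordinates $(b,c)$, and the error is at least $1/(1+R^2)$, where $R^2=b^2+c^2$.

\item The features move $c$ back and forth across $[0,1]$ in steps of size $h$. By Lemma~\ref{lem:vertex}, each step changes $R^2$ by two terms. One has order $h^2$ and is the usual progress of least squares. The other is caused by the class weights, and has order $h\eps R$ without noise and $h\eps\nu R^2$ with noise.

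\item The sign of the second term is the product of the signs of the step and of $s$. We switch the loss whenever $c$ turns around, so this term is always negative (Lemma~\ref{lem:drift}). The two terms balance at $R^{-2}\asymp m^2\eps^2$ and at $R^{-2}\asymp m\eps\nu$, respectively.

\item For the upper bound we follow the block argument of \citet{krr} and \citet{rates}. The error is no longer monotone, but Lemma~\ref{lem:block} shows that its excess over the floor still decays at the rate $M^2/D$.
\end{enumerate}
Section~\ref{sec:general} treats general losses. Its main tool is that two losses can stall a path at any predictor where their gradients are not parallel.

\section{Nearly Quadratic Losses}\label{sec:quadratic}
\subsection{Vertex Transformations}
For the instances of Section~\ref{sec:results}, define the planes
\[
\Pi(b,c)=\{a_0S+a_1U_1+a_2U_2:\ a_0=ba_1+ca_2\}.
\]
Then $F_j\in\Pi(b,c)$ if and only if $c=jh$, and $F_*\in\Pi(b,c)$ if and only if $c=\delta(b_0-b)$. When $V_t=\Pi(b,c)$ we write $R_t=\sqrt{b^2+c^2}$, and we have
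\begin{equation}\label{eq:dist}
\Err_t\ge\dist(S,V_t)^2=\frac1{1+R_t^2}.
\end{equation}
The quantity $\bbE(1+\eps S)YF_*$ equals $\delta b_0$ in the noiseless instance and $\delta b_0-\eps\nu$ in the noisy one. It is nonzero for all small $\delta>0$, and then $\hY_1$ is a nonzero multiple of $F_*$. Hence
\begin{equation}\label{eq:start}
\hY_1\in V_2=\Span\{F_*,F_0\}=\Pi(b_0,0).
\end{equation}

\begin{lemma}[Transformation of the plane]\label{lem:vertex}
Suppose that learner $t$ uses $q_s$ and that $V_t=\Pi(b,c)$ with $|c|\le1<b$. Let
\[
\gamma=s\,\frac{b^2-c^2}{b-sc}\ \ \text{(noiseless)},\qquad
\gamma=s\nu\,\frac{1+b^2+c^2}{1+s\nu c}\ \ \text{(noisy)},\qquad
\kappa=\frac{c-\gamma}{b}.
\]
Then $V_{t+1}=\Pi(b-\kappa\Delta,\,c+\Delta)$, where
\[
\Delta=\begin{cases}
jh-c&\text{if learner $t+1$ sees }F_j,\\[2pt]
\dfrac{\delta(b_0-b)-c}{1-\delta\kappa}&\text{if learner $t+1$ sees $F_*$ and }\delta\kappa\ne1.
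\end{cases}
\]
Consequently,
\begin{equation}\label{eq:step}
R_{t+1}^2-R_t^2=2\Delta\gamma+\Delta^2(1+\kappa^2).
\end{equation}
\end{lemma}

\subsection{Controlling the drift}
Put $\omega(R)=\eps R$ in the noiseless instance and $\omega(R)=\eps\nu R^2$ in the noisy instance. Call a learner \emph{ordinary} if its feature is not $F_*$.

\begin{lemma}[Drift]\label{lem:drift}
Fix $m,\eps,\nu,b_0$, and fix $B\ge4$ with $\omega(B)\le B/4$. The following holds for all sufficiently small $\delta>0$. Let $t$ be any ordinary learner with $V_t=\Pi(b,c)$, $b>0$ and $4\le R_t\le B$, and let $t'$ be the next ordinary learner. Then for $t<i\le t'$, we have $V_i=\Pi(b_i,c_i)$ with $b_i>0$, and
\begin{equation}\label{eq:drift}
R_t^2-4h\,\omega(R_t)+\tfrac12h^2\;\le\;R_i^2\;\le\;R_t^2-h\,\omega(R_t)+3h^2 .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:lower}
Consider the noiseless instance with $0<m\eps\le1/32$ and put $E=m^2\eps^2/10$, or the noisy instance with $0<m\eps\nu\le1/128$ and put $E=3m\eps\nu/10$. If $b_0=4$ and $\delta$ is small enough, then for every $t\ge1$,
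\[
\Err_t\ge\max\Bigl\{\frac1{17+3t/m^2},\;E\Bigr\}.
\]
\end{theorem}

\begin{proof}
In both cases the hypothesis says that $0<\omega(4)\le h/8$. Let $R_*>0$ solve $\omega(R_*)=3h$. Then $R_*^2$ equals $9/(m\eps)^2$ or $3/(m\eps\nu)$, respectively. In particular $R_*^2\ge384$, so $\omega(R_*)\le3\le R_*/4$, and Lemma~\ref{lem:drift} applies with $B=R_*$.

Both outer expressions in \eqref{eq:drift} increase with $R_t$ on $[4,\infty)$. The left one is at least $16$ at $R_t=4$, and the right one is at most $B^2$ at $R_t=B$. Starting from \eqref{eq:start}, induction over the ordinary learners gives
\[
16\le R_t^2\le\min\{R_*^2,\;16+3h^2t\}\qquad(t\ge2).
\]
Now apply \eqref{eq:dist}, and note that $1/(1+R_*^2)\ge0.9/R_*^2=E$. For $t=1$, \eqref{eq:start} gives $\Err_1\ge1/17$.
\end{proof}

\subsection{The matching upper bound}
In this subsection the instance is $(A,\nu)$-bounded with $A\ge1$, the path is $M$-covered, the losses are $\eps$-quadratic, and $\eps,\nu\in[0,\frac12]$.

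\begin{lemma}[One learner and one block]\label{lem:block}
For every $t\ge1$,
\begin{equation}\label{eq:onestep}
\Err_t\le\tfrac43\bigl(\dist(Y^\star,V_t)^2+\eps^2\nu^2\bigr)<\tfrac32 .
\end{equation}
If $M\eps\le\frac14$ and $t\ge M$, then with $\lambda=19AM\eps$,
\begin{equation}\label{eq:block}
\Err_t^2\le80A^2M\,(\Err_{t-M}-\Err_t)+\lambda^2\bigl(\sqrt{\Err_t}+\nu\bigr)^2 .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $D\ge1$,
\[
\Err_D\le\min\Bigl\{\frac32,\;218A^2\frac{M^2}{D}+361A^2M^2\eps^2+38AM\eps\nu\Bigr\}.
\]
\end{theorem}

\begin{proof}
If $D<M$ or $M\eps>\frac14$, the claim follows from \eqref{eq:onestep}. Otherwise put $\Phi=\lambda^2+2\lambda\nu$ and $x_t=\Err_t-\Phi$. Since $2\lambda\sqrt{\Err_t}\le\Err_t+\lambda^2$, the last term of \eqref{eq:block} is at most $\frac14(\Err_t+\Phi)^2$. So if $t\ge M$ and $x_t>0$,
\[
\tfrac34x_t^2\le\tfrac14(\Err_t-\Phi)(3\Err_t+\Phi)=\Err_t^2-\tfrac14(\Err_t+\Phi)^2\le80A^2M(x_{t-M}-x_t).
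\]
With $K=107A^2M$, this gives $x_{t-M}\ge x_t+x_t^2/K>0$, and therefore
\[
\frac1{x_t}\ge\frac1{x_{t-M}}+\frac1{K+x_t}\ge\frac1{x_{t-M}}+\frac1{109A^2M}.
\]
If $x_D>0$, we apply this $\lfloor D/M\rfloor\ge D/(2M)$ times and obtain $x_D\le218A^2M^2/D$. If $x_D\le0$, that inequality is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, it suffices to attain each of the three terms, truncated at $1$, up to a constant factor. Take $m=\lfloor(M-1)/2\rfloor\ge M/4$ and $b_0=4$. Our path is then $M$-covered.

For the first term, run the noiseless instance with squared losses, so that $\omega=0$. Lemma~\ref{lem:drift} with $B^2=16+3D$ gives $16\le R_t^2\le16+3h^2t$ for $2\le t\le D$. By \eqref{eq:dist} and \eqref{eq:start}, $\Err_D\ge1/(17+3D/m^2)$.

For the other two terms, when they are nonzero, note that an $\eps'$-quadratic loss is $\eps$-quadratic if $\eps'\le\eps$. Apply Theorem~\ref{thm:lower} to the noiseless instance with $\eps'=\min\{\eps,1/(32m)\}$, and to the noisy instance with $\eps'=\min\{\eps,1/(128m\nu)\}$.
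\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grow}]
Choose $b_0\ge R_*=3/(m\eps)$ with $1+b_0^2\ge4/(3\eta)$. Then \eqref{eq:dist}, \eqref{eq:start} and \eqref{eq:onestep} with $\nu=0$ give $\Err_2\le\eta$. Lemma~\ref{lem:drift} applies with $B=b_0$, because $\eps\le\frac14$. As in the proof of Theorem~\ref{thm:lower}, $R_t$ stays in $[4,B]$ when $\delta$ is small.

The map $R\mapsto(R^2-h\eps R+3h^2)^{1/2}$ is increasing on $[4,\infty)$, and its iterates started at $b_0$ decrease to its fixed point $R_*$. By \eqref{eq:drift}, $\limsup_tR_t\le R_*$. Hence $\liminf_t\Err_t\ge1/(1+R_*^2)\ge m^2\eps^2/10$.
\end{proof}

\begin{note}
Theorem~\ref{thm:rate} also holds if every learner uses the squared loss, but learner $t$ trains on a distribution whose density with respect to the true one lies in $[1-\eps,1+\eps]$. The upper bound uses the losses only through \eqref{eq:approx} below, which remains valid. The lower bound is already of this form, with densities $1\pm\eps S$.
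\end{note}

\section{Regression with General Losses}\label{sec:general}
\subsection{Stalling a path}
\begin{lemma}[Stalling]\label{lem:stall}
Let $H$ be a finite dimensional space containing $Y$, and let $0\ne f\in H$. For $i=1,2$, let $\beta_if$ minimize the loss $\ell_i$ over the multiples of $f$, and put $g_i=\psi_i(\beta_if,Y)$. Suppose that $\beta_1\beta_2\ne0$ and that the functionals $\ip{g_1}\cdot$ and $\ip{g_2}\cdot$ are linearly independent on $H$. Then there is a noiseless $3$-covered path, with three features in $H$ and losses $\ell_1,\ell_2$, on which $\inf_t\Err_t>0$.
\end{lemma}

\begin{proof}
By independence there is $X_1\in H$ with $\ip{g_1}{X_1}=0$ and $\ip{g_2}{X_1}=\ip{g_2}Y$. Then $X_2=Y-X_1$ is orthogonal to $g_2$. Let the path cycle through the pairs $(f,\ell_1)$, $(X_1,\ell_1)$, $(X_2,\ell_2)$. As $g_i$ is orthogonal to both $f$ and $X_i$, Note~\ref{note:basic} and induction show that every learner with loss $\ell_i$ outputs $\beta_if$. Finally, $\beta_if\ne Y$ because $g_i\ne0$.
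\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
The ratio $\psi_1/\psi_2$ is continuous and nonconstant on $\{u\ne y\}$. Choose points $(u_1,y_1)$ and $(u_2,y_2)$ at which it takes different values. Let $(f,Y)$ equal each of these points with probability $\eta$, and equal $(1,1)$ otherwise. Let $H$ consist of all functions on this three-point space. As $\eta\to0$, Note~\ref{note:basic} gives $\beta_1,\beta_2\to1$. For small $\eta$, the ratio $g_1/g_2$ therefore differs at the two chosen points, and Lemma~\ref{lem:stall} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
\emph{(a) implies (b).} Let $f$ be the projection of $Y$ onto $V$, and let $V_0=V\cap Y^\perp=V\cap f^\perp$. Consider the isometry of $H$ that negates $V_0$ and fixes $V_0^\perp$. It fixes $Y$, preserves $V$, and by (a) preserves the population loss. It must then fix the unique minimizer, which is therefore a multiple of $f$. Suppose that $f\ne0$. By (a), $\bbE(\bU\mid Y)=0$, so
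\[
\ip{\psi(0,Y)}f=\|f\|^2\,\bbE\,Y\psi(0,Y)<0 .
\]
Thus the multiple is positive.

\emph{(b) implies (c).} Let $f_t$ be the outputs when all learners use the squared loss. By (b) and induction, $\hY_t=\beta_tf_t$ with $\beta_t>0$. Theorem~\ref{thm:upper} gives $f_t\to Y$. Since there are finitely many losses, Note~\ref{note:basic} gives $\beta_t\to1$.

\emph{(c) implies (a).} Fix $\eps>0$. We assume (c) only for the paths described in the last sentence of the theorem, which proves that sentence as well. For $0\ne\ba\in\bbR^n$, let
\[
f=\frac{Y+\ba^\top\bU}{1+\|\ba\|_2^2}.
\]
If $\ell_1$ is the squared loss, then $\beta_1=1$, and $g_1=f-Y$ is a nonzero element of $H$. Let $\phi$ be smooth with compact support in $\{(u,y):u\ne y\}$. For small $\eta>0$, the function $\psi_2=u-y+\eta\phi$ defines an $\eps$-quadratic loss, and $\beta_2\to1$ as $\eta\to0$. By Lemma~\ref{lem:stall}, $\ip{g_2}\cdot$ must be a multiple of $\ip{g_1}\cdot$ on $H$.

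Let $W=\bb^\top\bU$ with $\bb\perp\ba$. Then $W$ is orthogonal to $f$ and $Y$, so
\[
0=\ip{g_2}W=\eta\,\bbE\,\phi(\beta_2f,Y)W .
\]
Dividing by $\eta$ and letting $\eta\to0$ gives $\bbE\,\phi(f,Y)W=0$. Since $\phi$ was arbitrary, $\bbE(W\mid f,Y)=0$ almost surely on $\{f\ne Y\}$.

The event $f=Y$ is the event $\ba^\top\bU=\|\ba\|_2^2Y$. For a fixed nonzero value of $(Y,\bU)$, this equation holds only on a null set of vectors $\ba$. By Fubini's theorem, for almost every $\ba$ we have $\bU=0$, and so $W=0$, almost surely on $\{f=Y\}$. Therefore, for almost every $\ba$,
\[
\bbE\bigl(\bb^\top\bU\mid Y,\ba^\top\bU\bigr)=0\qquad\text{for all }\bb\perp\ba .
\]
We finish with the argument of \citet{eaton}. For each real $\tau$, the function $\chi(\ba)=\bbE\exp(\mathrm i\tau Y+\mathrm i\ba^\top\bU)$ is continuously differentiable. The last display shows that its derivatives tangent to the sphere through $\ba$ vanish for almost every $\ba$, and hence for every $\ba\neq0$. Spheres are connected when $n\ge2$, so $\chi$ depends only on $\|\ba\|_2$. This is (a).
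\end{proof}

\subsection{The Telescoping Family}
For $\bw\in\bbR^{k-1}$, write $f_{\bw}=\sum_iw_i(Y-Z_{k-i})$. We use the one-pass operator of \citet[Lemma~4.4]{pal},
\[
(\cT\bw)_1=0,\qquad(\cT\bw)_i=\sum_{j=i-1}^{k-1}2^{i-j-2}w_j\quad(2\le i\le k-1).
\]
The vector $\cT^n\be_1$ is nonnegative and supported on $\{1,\ldots,n+1\}$. By \citet[Lemma~4.5]{pal},
\begin{equation}\label{eq:mass}
\sum_i(\cT^n\be_1)_i=\binom{2n}{n}4^{-n}\qquad(0\le n\le k-2).
\end{equation}
Let $C_p$ be the convex cone generated by $\be_1,\cT\be_1,\ldots,\cT^{p-1}\be_1$, with $C_0=\{0\}$. Pal shows that the least squares predictor after $p$ passes is $f_{\bw}$ for some $\bw\in C_p$. For i.i.d.\ variables, this structure survives any choice of losses.

\begin{lemma}[Cone invariance]\label{lem:cone}
Suppose that the $Z_i$ are i.i.d.\ and $0\le p\le k-1$. For arbitrary losses, $\hY_{pk}=\pm f_{\bw}$ for some $\bw\in C_p$.
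\end{lemma}

Without independence, a nonlinear $\psi$ can detect dependence that is invisible to least squares.

\begin{lemma}[A chain of dependent variables]\label{lem:chain}
Under the hypotheses of Theorem~\ref{thm:telescope}(ii), there are centered orthonormal $Z_1,\ldots,Z_k$ with $Z_k=G_k$ and $\|Z_i-G_i\|\le\eta$, and nonzero reals $\beta_1,\ldots,\beta_k$ with $\beta_k=1$, such that $\psi(\beta_iZ_i,Z_k)$ is orthogonal to $Z_i$ and $Z_{i-1}$ for every $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:telescope}]
(i) The identity $\sum_{i=2}^{j+1}i\,2^{i-j-2}=j$ shows that $\sum_ii\,(\cT^n\be_1)_i=1$ for $n\le k-2$. The sum in \eqref{eq:mass} is at least $1/(2\sqrt p)$ when $n<p$. By Lemma~\ref{lem:cone}, we can therefore write $\hY_{pk}=\alpha(Y-\sum_iv_iZ_{k-i})$, where $\alpha\in\bbR$ and $\bv$ is a probability vector with $\sum_iiv_i\le2\sqrt p$. With $N=6\sqrt p$, the Cauchy--Schwarz inequality gives
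\[
4\sqrt p\le\sum_iv_i\max\{N-i,0\}\le\|\bv\|_2\sqrt{N^3/3}.
\]
Thus $\|\bv\|_2^2\ge2/(9\sqrt p)$, and
\[
\Err_{pk}=(1-\alpha)^2+\alpha^2\|\bv\|_2^2\ge\frac1{1+\|\bv\|_2^{-2}}\ge\frac1{6\sqrt p}.
\]

(ii) Use the variables of Lemma~\ref{lem:chain}. By Note~\ref{note:basic}, $\hY_1=\beta_1Z_1$. If $2\le i\le k$ and $\hY_{i-1}=\beta_{i-1}Z_{i-1}$, then $V_i=\Span\{Z_{i-1},Z_i\}$, and so $\hY_i=\beta_iZ_i$. Hence $\hY_k=Y$.

(iii) Put $\zeta=1/500$. Let $Y$ be a uniform sign. Let $Z=Z_{k-1}$ be independent of $Y$ and symmetric, with $\bbP(|Z|=1)=\zeta$, $\bbP(|Z|=1/\zeta)=\zeta^2(1-\zeta)$, and $Z=0$ otherwise. Then $\bbE Z^2=1$ and $\bbE|Z|\le2\zeta$.

Let $\beta X_k$ be the multiple of $X_k=Y-Z$ with the smallest logistic loss, and put $g=\sigma(\beta X_k)-\sigma(Y)$. By symmetry $\bbE g=0$. Since $g\perp X_k$ and $|g|\le1$, the number $\mu=\ip gY=\ip gZ$ satisfies $|\mu|\le2\zeta$. On the event $Z=Y$, we have $|g|=\sigma(1)-\frac12>0.23$. Therefore
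\[
\|g\|^2>0.026\,\zeta>12\zeta^2\ge3\mu^2 .
\]
So $g'=g-\mu(Y+Z)$ is orthogonal to $1,Y,Z$ and has $\|g'\|>|\mu|$. Define
\[
Z_{k-2}=\frac{\mu}{\|g'\|^2}\,g'+\Bigl(1-\frac{\mu^2}{\|g'\|^2}\Bigr)^{1/2}G,
\]
where $G,Z_1,\ldots,Z_{k-3}$ are fresh independent standard gaussians. This is a member of the family. Moreover $\ip g{Z_{k-2}}=\mu$, that is, $g\perp X_{k-1}$.

In the first pass, the first $k-1$ learners output $0$. Indeed, their features are orthogonal to $Y$, and $\psi(0,Y)$ is a multiple of $Y$ for both losses. Learner $k$ outputs $X_k/2$. In each later pass, the learners at positions $1,\ldots,k-2$ keep this predictor, as their features are orthogonal to $Y$ and $X_k$. The logistic learner outputs $\beta X_k$, as $g$ is orthogonal to $X_{k-1}$ and $X_k$. The last learner returns to $X_k/2$. Every output is thus a multiple of $X_k$, and has error at least $\frac12$.
\end{proof}

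\appendix
\section{Omitted Proofs for Section~\ref{sec:quadratic}}

\subsection{Proof of Lemma~\ref{lem:vertex}}
\begin{proof}
Write $\hY_t=a_0S+a_1U_1+a_2U_2$, where $a_0=ba_1+ca_2$. We claim that $a_1\ne0$ and $a_2=\kappa a_1$.

In the noiseless instance, the population loss is $(a_0-1)^2+a_1^2+a_2^2+2sa_1a_2$. The optimality conditions are $a_1+sa_2=(1-a_0)b$ and $a_2+sa_1=(1-a_0)c$, so
\[
(a_1,a_2)=\frac{1-a_0}{1-s^2}\,(b-sc,\;c-sb).
\]
Here $a_0\ne1$, since otherwise $a_1=a_2=0$ and then $a_0=0$. Also $b-sc>0$. Hence $a_1\ne0$, and
\[
c-b\,\frac{a_2}{a_1}=c-b\,\frac{c-sb}{b-sc}=\gamma .
\]

In the noisy instance, the population loss is $(a_0-1)^2+a_1^2+a_2^2+2s\nu a_2+\nu^2$. The optimality conditions are $a_1=(1-a_0)b$ and $a_2=(1-a_0)c-s\nu$. Substituting them in $a_0=ba_1+ca_2$ gives
\[
1-a_0=\frac{1+s\nu c}{1+b^2+c^2}>0 .
\]
So again $a_1\ne0$, and $c-ba_2/a_1=s\nu/(1-a_0)=\gamma$. This proves the claim.

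By the claim, $\hY_t$ lies in $\Pi(b-\kappa\Delta,c+\Delta)$ for every $\Delta$. The stated value of $\Delta$ puts the next feature in this plane too. That feature is linearly independent of $\hY_t$: its coefficients on $(U_1,U_2)$ are $(0,1)$ or $(\delta,1)$, while those of $\hY_t$ are $a_1(1,\kappa)$. The plane is therefore $V_{t+1}$. Expanding $(b-\kappa\Delta)^2+(c+\Delta)^2$ gives \eqref{eq:step}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}
\begin{proof}
Write $R=R_t$. Learner $t$ sees some $F_j$, so $c=jh\in[0,1]$ and $R-1\le b\le R$. For $s=\pm\eps$ we have
\[
\frac R2\le b-c\le\frac{b^2-c^2}{b-sc}\le b+c\le2R,
\qquad
\frac{R^2}2\le\frac{1+R^2}{1+s\nu c}\le2R^2 ,
\]
where the second chain uses $|s\nu c|\le\frac14$. In both instances, then, $s\gamma\ge0$ and $\frac12\omega(R)\le|\gamma|\le2\omega(R)$. Since $\omega(R)/R$ is nondecreasing and $R\le B$, we get $|\gamma|\le R/2$. Hence $|\kappa|\le(1+R/2)/(R-1)\le1$.

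Suppose that $t'=t+1$. By the assignment of losses, either $\Delta=h$ and $s=-\eps$, or $\Delta=-h$ and $s=\eps$. In each case $\Delta\gamma=-h|\gamma|$. Lemma~\ref{lem:vertex} gives $b_{t+1}\ge b-1\ge2$ and
\begin{equation}\label{eq:exact}
R^2-4h\,\omega(R)+h^2\le R_{t+1}^2\le R^2-h\,\omega(R)+2h^2 .
\end{equation}

Otherwise $t'=t+2$, $c=h$ and $s=\eps$, and the next two features are $F_*$ and $F_0$. Applying the formulas of Lemma~\ref{lem:vertex} twice defines $(b_{t+1},c_{t+1})$ and $(b_{t+2},c_{t+2})$ as rational functions of $(b,\delta)$. These functions do not depend on $t$, and $b$ ranges over a fixed compact interval.

At $\delta=0$, the first step has $\Delta=-h$ and the second has $\Delta=0$. By the preceding computation, both pairs then equal a point $(b',0)$ with $b'\ge2$ that satisfies \eqref{eq:exact}. No denominator vanishes there, so the convergence as $\delta\to0$ is uniform in $b$. For small $\delta$, the hypotheses of Lemma~\ref{lem:vertex} therefore hold at both steps, both first coordinates are positive, and \eqref{eq:exact} holds for both pairs up to an additive $h^2/2$. This gives \eqref{eq:drift}.
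\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}
\begin{proof}
Put $r_t=Y^\star-\hY_t$ and $\rho_t=\|r_t\|+\nu$. Both $\psi_t(\hY_t,Y)$ and $Y-Y^\star$ are orthogonal to $V_t$. So for $v\in V_t$,
\begin{equation}\label{eq:approx}
|\ip{r_t}v|=\bigl|\ip{\psi_t(\hY_t,Y)-(\hY_t-Y)}{v}\bigr|\le\eps\sqrt{\Err_t+\nu^2}\,\|v\|\le\eps\rho_t\|v\| .
\end{equation}
Splitting $r_t$ along $V_t$ and its orthogonal complement gives $\Err_t\le\dist(Y^\star,V_t)^2+\eps^2(\Err_t+\nu^2)$. Since $\eps,\nu\le\frac12$ and $\|Y^\star\|\le1$, this proves \eqref{eq:onestep}. In particular $\|\hY_t\|\le3$.

Now let $i$ range over $t-M+1,\ldots,t$, and put $d_i=\hY_i-\hY_{i-1}$ and $\Lambda=\sum_i\|d_i\|$. Then $\|r_i-r_t\|\le\Lambda$ and $\rho_i\le\rho_t+\Lambda$. Each feature $X_j$ belongs to some $V_i$, so by \eqref{eq:approx},
\[
|\ip{r_t}{X_j}|\le(\eps\rho_i+\Lambda)\|X_j\|\le\bigl(\eps\rho_t+\tfrac32\Lambda\bigr)\|X_j\| .
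\]
Also $|\ip{r_t}{\hY_t}|\le3\eps\rho_t$. Hence $\Err_t=\ip{r_t}{Y^\star}-\ip{r_t}{\hY_t}\le A(4\eps\rho_t+\frac32\Lambda)$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:errlambda}
\Err_t^2\le20A^2(\eps^2\rho_t^2+\Lambda^2).
\end{equation}
Next, $d_i\in V_i$ and $r_{i-1}=r_i+d_i$. So \eqref{eq:approx} gives
\[
\Err_{i-1}-\Err_i=\|d_i\|^2+2\ip{r_i}{d_i}\ge\tfrac12\|d_i\|^2-2\eps^2\rho_i^2 .
\]
Summing over the block,
\[
\Lambda^2\le M\sum_i\|d_i\|^2\le2M(\Err_{t-M}-\Err_t)+8M^2\eps^2(\rho_t^2+\Lambda^2).
\]
As $8M^2\eps^2\le\frac12$, we conclude that $\Lambda^2\le4M(\Err_{t-M}-\Err_t)+16M^2\eps^2\rho_t^2$. Substituting this in \eqref{eq:errlambda} and using $20\cdot17\le19^2$ proves \eqref{eq:block}.
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:general}}

\subsection{Proof of Lemma~\ref{lem:cone}}
\begin{proof}
The case $p=0$ is trivial. Suppose that $\hY_{pk}=\pm f_{\bw}$ with $\bw\in C_p$ and $p\le k-2$. Then $w_{k-1}=0$, so $Z_1$ is independent of $(f_{\bw},Y)$. By Jensen's inequality and uniqueness, the first learner of the next pass outputs a multiple of $f_{\bw}$.

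Consider the learner at position $i$, where $2\le i\le k-1$. Exchanging the coefficients of $Z_{i-1}$ and $Z_i$ changes a predictor by a multiple of $X_i$. This operation therefore preserves the learner's space. It also preserves the population loss, because the $Z_j$ are i.i.d. By uniqueness, the two coefficients of the output are equal. The output is thus a multiple of the parent's predictor with these two coefficients replaced by their average.

In terms of $\bw$, these learners average the pairs of coordinates $(k-1,k-2),\ldots,(2,1)$ in turn. The resulting vector $\bw'$ has $w'_{k-1}=\frac12w_{k-2}$ and $w'_i=\frac12(w'_{i+1}+w_{i-1})$ for $2\le i\le k-2$. Hence $w'_i=(\cT\bw)_i$ for $i\ge2$. Since $f_{\be_1}=X_k$, the space of the last learner is either $\Span\{X_k\}$, in which case we are done, or $\Span\{X_k,f_{\cT\bw}\}$ with $\cT\bw\ne0$.

In the second case, write $X_k=Y-W_1$, and write $f_{\cT\bw}$ as a positive multiple of $Y-W_2$. Here $W_2$ is a combination of $Z_1,\ldots,Z_{k-2}$, so $Y,W_1,W_2$ are independent and centered. The output has the form
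\[
\alpha Y-\alpha_1W_1-\alpha_2W_2,\qquad\alpha=\alpha_1+\alpha_2,
\]
and it remains to show that $\alpha_1\alpha_2\ge0$. Suppose not. The rest of the argument is symmetric in the two indices, so assume $|\alpha_2|\ge|\alpha_1|$. Then $\alpha$ lies between $0$ and $\alpha_2$. By Jensen's inequality, deleting the term $\alpha_1W_1$ does not increase the loss. For the same reason, the convex function $x\mapsto\bbE\ell(\alpha Y-xW_2,Y)$ is minimized at $0$, so replacing $\alpha_2$ by $\alpha$ does not increase the loss either. Thus $\alpha(Y-W_2)$ is a second minimizer, contradicting uniqueness.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
Put $Y=Z_k=G_k$ and $g=\psi(0,Y)$, and fix $\xi\in(0,1)$ with $\sqrt2\,\xi\le\eta$. We construct $Z_i$ as a function of $G_i,\ldots,G_k$, for $i=k-1,\ldots,1$. Once $Z_i$ is defined, let $\beta_iZ_i$ be its multiple with the smallest loss, and put
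\[
g_i=\psi(\beta_iZ_i,Y),\qquad E_i=\Span\{1,Z_i,\ldots,Z_k,g_i\}.
\]
By Note~\ref{note:basic}, $g_i\perp Z_i$. We maintain that $\beta_i\ne0$ and $g\notin E_i$. For $i=k$ we have $\beta_k=1$ and $g_k=0$. Also $g\notin\Span\{1,Y\}$, because $\psi(0,\cdot)$ is continuous, vanishes at $0$, and is not linear.

Suppose that $g\notin E_{i+1}$. Let $W_i$ be the component of $g$ orthogonal to $E_{i+1}$, scaled to norm one, and define
\[
Z_i=\xi W_i+\sqrt{1-\xi^2}\,G_i .
\]
Then $\|Z_i\|=1$, $\|Z_i-G_i\|\le\sqrt2\,\xi$, and $Z_i\perp E_{i+1}$. In particular, $Z_i$ is centered and orthogonal to $Z_{i+1},\ldots,Z_k$ and $g_{i+1}$. Moreover $\ip g{Z_i}=\xi\ip g{W_i}\ne0$, so $\beta_i\ne0$.

Suppose for contradiction that $g=a_0+\sum_{j\ge i}a_jZ_j+a\,g_i$. Given $G_{i+1},\ldots,G_k$, the variable $Z_i$ is a nondegenerate gaussian, while $g$ and $Z_{i+1},\ldots,Z_k$ are fixed. So almost surely the continuous function $z\mapsto a_iz+a\,\psi(\beta_iz,Y)$ is constant. If $a=0$, then $a_i=0$ and $g\in E_{i+1}$. If $a\ne0$, then almost surely
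\[
\psi(u,Y)=g-\frac{a_i}{a\beta_i}\,u\qquad\text{for all }u,
\]
and taking $u=Y$ shows that $g$ is a multiple of $Y$. Both conclusions contradict $g\notin E_{i+1}$. Hence $g\notin E_i$, and the induction continues.
\end{proof}

\begin{thebibliography}{7}

\bibitem[Bateni et~al.(2026a)]{binary}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
\newblock Networked information aggregation for binary classification.
\newblock In \emph{International Conference on Machine Learning}, 2026a. arXiv:2605.01082.

\bibitem[Bateni et~al.(2026b)]{rates}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
\newblock Optimal rates for agentic networked information aggregation.
\newblock arXiv:2609.05318, 2026b.

\bibitem[Eaton(1986)]{eaton}
M.~L. Eaton.
\newblock A characterization of spherical distributions.
\newblock \emph{Journal of Multivariate Analysis}, 20(2):272--276, 1986.

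\bibitem[Kearns et~al.(2026)]{krr}
M.~Kearns, A.~Roth, and E.~Ryu.
\newblock Networked information aggregation via machine learning.
\newblock In \emph{ACM--SIAM Symposium on Discrete Algorithms (SODA)}, 2026. arXiv:2507.09683.

\bibitem[Li and Duan(1989)]{liduan}
K.-C. Li and N.~Duan.
\newblock Regression analysis under link violation.
\newblock \emph{The Annals of Statistics}, 17(3):1009--1052, 1989.

\bibitem[Liberzon(2003)]{liberzon}
D.~Liberzon.
\newblock \emph{Switching in Systems and Control}.
\newblock Birkh\"auser, 2003.

\bibitem[Pal(2026)]{pal}
A.~Pal.
\newblock Optimal lower bounds for networked information aggregation.
\newblock arXiv:2608.15472, 2026.

\end{thebibliography}

\end{document}
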